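# Approximation Exponents of Higher-Order Hinging Hyperplanes for Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A hinge of order $k$ is plus or minus the maximum of $k+1$ affine functions. Order one gives the hinging hyperplanes model, order two gives the enhanced model of Li, Wang and Wang, and order $d$ represents every continuous piecewise linear function on $R^d$. This paper measures what a missing order costs in $L^2$ approximation. Let a piecewise $C^\infty$ function jump across a smooth surface, and let the surface have definite curvature at some point where the jump is nonzero. The best error with $N$ hinges is then $N^{-1/(2d-1-k)+o(1)}$, provided $k\le3$ or $k=d$. For a crease the exponent is $\min\{2,3/(2d-1-k)\}$. The upper bounds hold for all $k\le d$, but for $4\le k<d$ the lower bounds are weaker. For homogeneous singularities at points, or along definitely curved sets of dimension at most three, the exponent is determined for every $k$. In particular, one explicit function has strictly increasing exponents for $k=1,\dots,d$. The lower bounds place no restriction on the weights.

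**Key words** Piecewise linear, nonlinear approximation, hinging hyperplanes, maxout networks, approximation rate

## 1 Introduction

A basis function expansion can be judged by the functions it represents exactly, or by the error it leaves when the number of parameters is fixed. For piecewise linear (PWL) expansions the first criterion is well understood. Breiman's hinging hyperplanes [1] use maxima of two affine functions and miss some continuous PWL functions in the plane. Li, Wang and Wang [2] repaired this by admitting three affine functions. Wang and Sun [3] showed that $d+1$ suffice in $R^d$, and fewer do not [4]. Sums of maxima of $k+1$ affine functions are also known as shallow maxout networks of rank $k+1$.

The motive of [2] was the second criterion. Its authors argued that a deficient model cannot approximate optimally, and supported this with a simulation. However, all these models are dense in $L^2$ on bounded domains, so exact representation does not settle the matter. One has to compare rates.

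Known rates mostly concern two affine functions, that is, shallow ReLU networks. See [5,6] for smooth targets and [7] for critical Besov classes under a coefficient budget. For the indicator of a ball, ridgelets give the exponent $1/(2d-2)$ [8], while curvelets give the exponent $1$ in the plane [9]. Deep networks are treated in [10]. The closest comparison between orders is due to Geuchen et al. [11]. They proved the rate $N^{-s/(d-k)}$ on Sobolev balls for sums of arbitrary $k$-variate ridge functions. Their profiles have unbounded complexity, and their lower bound concerns the worst function of a class.

In this paper the rate is found for individual piecewise smooth functions, and the main interest is in $k\ge2$. Suppose that a function has a homogeneous singularity of Sobolev smoothness $\sigma$ along a set of dimension $j$, and that this set is definitely curved at one point. We prove that the exponent is

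$$\min\left\{2,\ \frac{\sigma}{d-k+\frac12(j+k-d)_+}\right\}$$

whenever $k\le d-j+2$ or $k=d$. In the remaining cases this exponent is attainable, but we do not prove that it is the best. Thus, in every dimension $d\ge 2$, the enhanced model beats hinging hyperplanes by a power of $N$ at a definitely curved jump or crease. On smooth functions their exponents are equal.

The lower bound starts from the observation, used by Eldan and Shamir [12], that a ridge function has a thin spectrum. On a bounded domain this does not suffice, because huge weights may cancel inside the domain and not outside it. The new tool is a continuation inequality that bounds the outside by the inside with a loss polynomial in $N$. Its proof is in the spirit of extrapolation inequalities for exponential sums [13]. The upper bound combines the parabolic boxes familiar from curvelets [9] with Fourier slicing and random sampling.

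## 2 Deficiency of the Low-Order Models

Throughout, $d\ge2$, $1\le k\le d$, and $\Omega\subset R^d$ is bounded and open. Let $B$ be the closed unit ball of $R^d$. A *$k$-hinge* is a function $\pm\max(\ell_0,\dots,\ell_k)$, where the $\ell_i$ are affine and need not be distinct. Let $H_k(N)$ be the set of sums of $N$ such functions, and let

$$E_k(f,N)=\inf_{g\in H_k(N)}\|f-g\|_{L^2(\Omega)} .$$

Every $2$-hinge is one of the seven mother basis functions of [2], and each of those seven is a sum of at most three $2$-hinges. Hence the enhanced model has the same exponents as $H_2$.

Constants $c,C$ may depend on $d,\Omega,f$ and the fixed cutoffs, but never on the approximant. The letter $M$ denotes an arbitrarily large exponent. For $0\le j\le d-1$ and $\sigma>0$ we write

$$m=d-k,\qquad r=d-j,\qquad \lambda=\sigma-\frac r2,\qquad \kappa=m+\frac{(j-m)_+}{2}. \tag{1}$$

For affine functions $\ell_i(x)=a_i\cdot x+b_i$, $i\in I$, put

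$$h_I=\max_{i\in I}\ell_i,\qquad \Lambda_I=\{x:\text{the }\ell_i(x),\ i\in I,\text{ are all equal}\},$$

$$V_I=\operatorname{span}\{(a_i-a_{i'},\,b_i-b_{i'}):i,i'\in I\}\subset R^{d+1}.$$

We call $\Lambda_I$ the *apex*. When it is nonempty, $h_I$ is a fundamental structure in the sense of [2]. A *part* of $g\in H_k(N)$ is a function $h_I$, where $I$ is a nonempty subset of the indices of one hinge of $g$. There are at most $2^{k+1}N$ parts, and each has $\dim V_I\le k$.

The first lemma is the reduction step of [3,4], in the form needed here. All proofs are collected in the Appendix.

**Lemma 1.** Let the $\ell_i$, $i\in I$, be affine on $R^n$, and let $K\subset R^n$ be convex. Suppose that $K$ is compact and misses $\Lambda_I$, or that $|I|\ge n+2$. Then on $K$ the function $h_I$ is an integer combination of the $h_J$ with $\emptyset\ne J\subsetneq I$.

Let $\tilde h_I(x,t)=\max_{i\in I}(a_i\cdot x+b_it)$, a homogeneous function on $R^{d+1}$. The next lemma is the continuation inequality.

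**Lemma 2.** For every $g\in H_k(N)$ there is a linear combination $G$ of the $\tilde h_I$, taken over parts whose apex meets $B$, such that $G(x,1)=g(x)$ for $|x|\le\frac12$ and

$$\|G\|_{L^2(|x|^2+t^2\le1)}\le CN^{d+3}\|g\|_{L^2(B)} .$$

Fix $\chi_0\in C_c^\infty(|x|<\frac12)$ equal to $1$ near $0$, and a nonzero $\chi_1\ge0$ in $C_c^\infty(1,2)$. For $e\in L^2(B)$ define

$$\mathcal Te(\xi,\tau)=\int\chi_1(t)e^{-i\tau t}\,\widehat{\chi_0e}(t\xi)\,dt .$$

This is the Fourier transform of $\chi_1(t)t^{-d}(\chi_0e)(x/t)$. Therefore $\|\mathcal Te\|_{L^2}\le C\|e\|_{L^2(B)}$.

**Lemma 3.** Let $g\in H_k(N)$ and $Q\ge1$. If $(\xi,\tau)$ has distance at least $Q$ from $V_I$ for every part whose apex meets $B$, then

$$|\mathcal Tg(\xi,\tau)|\le C_MN^{d+3}Q^{-M}\|g\|_{L^2(B)} .$$

We now describe the singularities to be approximated. Let $S:R^r\setminus\{0\}\to R$ be $C^\infty$ and positively homogeneous of degree $\lambda$. Since $\sigma>0$, it is locally square integrable. Away from the origin $\hat S$ is smooth and homogeneous of degree $-\lambda-r$ [14, Section 7.1].

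**Definition 1.** A point $x_0\in\Omega$ is a *curved singular point of type $(j,\sigma)$* of $f$ if, near $x_0$,

$$f=f_0+a\cdot(S\circ\psi),$$

where $S$ is as above and the following conditions hold.

1. The functions $f_0,a,\psi$ are $C^\infty$, $a(x_0)\neq0$, and $\psi$ is a submersion into $R^r$ with $\psi(x_0)=0$.
2. For some $\nu\ne0$ we have $\hat S(\nu)\ne0$, and the Hessian of $\nu\cdot\psi$ at $x_0$ is definite on $\ker d\psi(x_0)$.

For $j=0$ the Hessian condition is void. For $r=1$, condition 2 says that $S$ is not a polynomial and that the surface $\psi=0$ has a definite second fundamental form. A jump has $\sigma=\frac12$, and a crease has $\sigma=\frac32$.

The transform $\mathcal Tf$ of such a function concentrates near a curved cone. The next lemma limits how much of that cone one subspace can cover.

**Lemma 4.** Let $U\subset R^j\times R^r$ be a fixed closed ball. Let $H(\eta,\zeta)$ be smooth on $U$, with $|\nabla H|\le C$ and $\partial_\eta^2H\le-c\,\mathrm{Id}$. For every subspace $V\subset R^{d+1}$ of dimension at most $k$ and every $0<\delta\le1$,

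$$\big|\{\xi\in U:\operatorname{dist}((\xi,-H(\xi)),V)\le\delta\}\big|\le C'\delta^{\min(\kappa,\,m+1)} .$$

**Theorem 1.** Let $f\in L^2(\Omega)$ have a curved singular point of type $(j,\sigma)$, and put

$$\mu=\max\{\min(\kappa,m+1),\ j/2\}.$$

If $\mu>0$, then $E_k(f,N)\ge c_\varepsilon N^{-\sigma/\mu-\varepsilon}$ for every $\varepsilon>0$.

Smooth regions impose a second, classical obstruction (compare [6]).

**Lemma 5.** If $f$ is $C^\infty$ and not affine on some open ball in $\Omega$, then $E_k(f,N)\ge cN^{-2}$.

## 3 Enhanced Models

The upper bound needs no curvature condition, and it allows the switching surfaces to have corners.

**Definition 2.** A *profile of type $(j,\sigma)$* is a function $F$ on $R^d$ of one of two kinds.

(a) $F(u)=S(u_{j+1},\dots,u_d)$, with $S$ as in Section 2.

(b) $j=d-1$, and $F$ is either piecewise constant on a finite polyhedral partition ($\sigma=\frac12$) or continuous PWL ($\sigma=\frac32$).

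A function $f$ is *of type $(j,\sigma)$* if on $\Omega$ it is the sum of a function in $C^\infty(R^d)$ and finitely many terms $a\cdot(F\circ\psi)$. Here $F$ is a profile of that type, $\psi$ is a $C^\infty$ diffeomorphism between open subsets of $R^d$, and $a$ is $C^\infty$ with compact support in the domain of $\psi$.

For example, a smooth function times the indicator of a smoothly bounded domain is of type $(d-1,\frac12)$. A maximum of finitely many smooth functions is of type $(d-1,\frac32)$ if, at each point, the gradients of the functions attaining the maximum are affinely independent. The function $|x|^\lambda$ is of type $(0,\lambda+d/2)$.

A $k$-hinge can confine a function in only $k$ directions. The next lemma gives the price of confining it in the other $m$ directions.

**Lemma 6.** Let $\varphi$ range over a bounded subset of $C_c^\infty(R^d)$. Let $L_1,\dots,L_m\ge1$, let $L$ be their product, and let $D=\{X:|X_i|\le L_i\text{ for }i\le m\}$. For all integers $Q\ge2$ and $n\ge1$ there is a random function $g$ with the following properties, where $C_0$ depends only on $d$.

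1. Each realization is a limit in $L^2_{\rm loc}$ of sums of at most $CQ^{C_0}Ln$ $k$-hinges.
2. $|\mathbb Eg-\varphi|\le C_MQ^{-M}$ on $D$.
3. $\mathbb E\int_D|g-\mathbb Eg|^2\le CQ^{C_0}n^{-4}$.

**Lemma 7.** Let $f$ be of type $(j,\sigma)$, and write $l_R=(1+\log R)^d$. Then $f=\sum_{R=1,2,4,\dots}f_R$ in $L^2(\Omega)$, with $\|f_R\|_{L^2(\Omega)}\le CR^{-\sigma}l_R$. Each $f_R$ is a finite sum of terms $R^{-\lambda}\varphi(X(x))$, with $\varphi$ in a fixed bounded subset of $C_c^\infty(R^d)$. Each term has its own affine coordinates $X$ and numbers $\delta_i\in[1/R,1]$ such that $|X_i|\le C/\delta_i$ on $\Omega$ and $dx\le C\delta_1\cdots\delta_d\,dX$. Summed over the terms of $f_R$,

$$\sum\delta_1\cdots\delta_d\le CR^{-r}l_R,\qquad \sum(\delta_1\cdots\delta_m)^{-1}\le CR^{\kappa}l_R . \tag{2}$$

Put $\alpha=\min\{2,\sigma/\kappa\}$, with $\alpha=2$ when $\kappa=0$.

**Theorem 2.** If $f$ is of type $(j,\sigma)$, then $E_k(f,N)\le C_\varepsilon N^{-\alpha+\varepsilon}$ for every $1\le k\le d$ and every $\varepsilon>0$.

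The two bounds together give the main result.

**Theorem 3.** Let $f$ be of type $(j,\sigma)$ and have a curved singular point of that type. If $k\le d-j+2$ or $k=d$, then

$$\lim_{N\to\infty}\frac{-\log E_k(f,N)}{\log N}=\min\left\{2,\ \frac{\sigma}{d-k+\frac12(j+k-d)_+}\right\}.$$

In particular, this holds for every $j$ when $k\le3$, for every $k$ when $j\le3$, and for all $j$ and $k$ when $d\le4$.

## 4 Comparison of the Models

Table 1 lists exact exponents on a domain containing $B$. The first row follows from Theorem 2 and Lemma 5, and the other rows follow from Theorem 3.

**Table 1.** Exponent $\alpha$ in $E_k(f,N)=N^{-\alpha+o(1)}$

| target | hinging hyperplanes, $k=1$ | enhanced model, $k=2$ | $k=3\le d$ | complete model, $k=d$ |
|---|---|---|---|---|
| smooth, not affine | $2$ | $2$ | $2$ | $2$ |
| indicator of $B$ | $\frac1{2d-2}$ | $\frac1{2d-3}$ | $\frac1{2d-4}$ | $\frac1{d-1}$ |
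| $(1-\lVert x\rVert^2)_+$, $d=2$ | $\frac32$ | $2$ | – | $2$ |
| $(1-\lVert x\rVert^2)_+$, $d\ge3$ | $\frac3{2d-2}$ | $\frac3{2d-3}$ | $\frac3{2d-4}$ | $\frac3{d-1}$ |

The difference of Gaussians used in the simulation of [2] belongs to the first row. The advantage observed there is therefore not a difference of exponents. At a curved jump it is: for accuracy $\epsilon$, the enhanced model needs fewer hinges than hinging hyperplanes by a factor $\epsilon^{-1+o(1)}$. In the plane this is the whole gap between the ridgelet and curvelet exponents.

Every order matters for some target. For $f(x)=|x|^{(1-d)/2}$ the exponent is $1/(2(d-k))$ when $k<d$, and it is $2$ when $k=d$. These $d$ numbers are strictly increasing.

Definite curvature cannot be replaced by nonzero Gaussian curvature. Take $d=3$, $k=2$ and a jump across the saddle $x_3=x_1x_2$. Cut the layer at distance about $1/R$ from the saddle into $O(R)$ pieces $|x_1-p|\le1/R$. In the coordinates

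$$X=(x_2,\ R(x_1-p),\ R(x_3-px_2))$$

we have $R(x_3-x_1x_2)=X_3-X_1X_2$. So each piece is a bump with $L=O(1)$ in Lemma 6. The proof of Theorem 2 then gives the exponent $\frac12$, whereas the exact exponent for the ball is $\frac13$.

## 5 Conclusion

Representation deficiency leaves the exponent unchanged on smooth functions, but it costs an exactly known power of $N$ on the curved singularities covered by Theorem 3. This holds for best approximation with arbitrary weights, so no training procedure can remove the loss. We make no claim that the hinge-finding iteration attains these rates.

The range $d-j+2<k<d$ is not settled. For a jump across a sphere it consists of $4\le k<d$, and there we have only shown that the exponent lies between $1/(2d-1-k)$ and $1/\max\{2(d-k+1),\,d-1\}$. We expect the first value to be exact. In this range the subspaces $V_I$ can cover the whole cone, so a proof must use more than the position of their spectra.

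## Appendix

**Proof of Lemma 1.** In both cases there are numbers $c_i$, not all zero, with $\sum c_i=0$ and $\sum c_i\ell_i\ge0$ on $K$. In the first case, fix $i_0\in I$ and separate the origin from the compact convex image of $K$ under $(\ell_i-\ell_{i_0})_{i\in I}$. In the second case the vectors $(a_i,1)$ are linearly dependent. This gives a constant combination $\sum c_i\ell_i$, whose sign we may choose.

Let $A=\{i:c_i<0\}$ and $A'=I\setminus A$. Both are nonempty. Comparing weighted means gives $\min_{i\in A}\ell_i\le h_{A'}$ on $K$, so that $h_{A'}=\min_{i\in A}\max(\ell_i,h_{A'})$. Expanding this minimum into maxima by inclusion–exclusion yields

$$\sum_{J\subset A}(-1)^{|J|}h_{A'\cup J}=0\quad\text{on }K .$$

The term $J=A$ is $\pm h_I$. □

**Proof of Lemma 2.** *Step 1: choice of $G$.* Let $N'=2^{k+1}N$ and $\delta=1/(2N'+2)$. Divide $(\frac12,1]$ into $N'+1$ intervals of length $\delta$. One of them, say $(\varrho-\delta,\varrho]$, contains none of the distances from the origin to the apexes.

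Apply Lemma 1 repeatedly with $K=\varrho B$. On $\varrho B$, the function $g$ becomes a linear combination of $n\le N'$ parts whose apexes meet $\varrho B$. These apexes then contain points $v_1,\dots,v_n$ with $|v_i|\le\varrho-\delta$. Let $G$ be the same combination of the $\tilde h_I$. Then

$$G(x,t)=t\,g(x/t)\qquad\text{for }t>0,\ |x|\le\varrho t. \tag{A1}$$

*Step 2: an operator annihilating $G$.* Put $v_0=0$, $w_i=(v_i,1)$ and $T=9(N'+1)/\delta$. For $X=(x,t)$ define

$$A_iu(X)=\frac1T\int_0^\infty u(X+\tau w_i)e^{-\tau/T}d\tau,\qquad P=\prod_{i=0}^n(\mathrm{Id}-A_i).$$

These operators commute on functions of polynomial growth. Translation by $\tau w_i$ changes the $i$-th term of $G$ by a constant multiple of $\tau$. So $\mathrm{Id}-A_i$ turns that term into a constant, which $\mathrm{Id}-A_0$ annihilates. Hence $PG=0$.

Let

$$W=\{(x,t):t\ge-1,\ |x|\le1+(\varrho-\delta)(t+1)\},$$

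and split it into $W_0=W\cap\{t<2/\delta\}$ and $W_1=W\setminus W_0$. The set $W_0$ contains the unit ball of $R^{d+1}$, and (A1) holds on $W_1$. Moreover $W+\tau w_i\subset W$ for $\tau\ge0$. With $u_0=G1_{W_0}$ and $u_1=G1_{W_1}$, it follows that

$$Pu_0=-Pu_1\quad\text{on }W_0. \tag{A2}$$

*Step 3: the left side of (A2).* Consider functions vanishing for $t\ge2/\delta$, with the $L^2$ norm of the slab $-1\le t<2/\delta$. Each $A_i$ preserves this class. Only $\tau\le3/\delta$ contributes, so its norm is at most $3/(\delta T)$. Thus $P-\mathrm{Id}$ has norm at most

$$\Big(1+\frac3{\delta T}\Big)^{n+1}-1\le e^{1/3}-1<\frac12 .$$

Therefore $\|u_0\|_{L^2}\le2\|Pu_0\|_{L^2(W_0)}$.

*Step 4: the right side of (A2).* The operator $e^{-t/(2T)}(\mathrm{Id}-A_i)e^{t/(2T)}$ is the Fourier multiplier

$$1-\frac1{\frac12-\mathrm iT\,\Xi\cdot w_i}=\frac{-\frac12-\mathrm iT\,\Xi\cdot w_i}{\frac12-\mathrm iT\,\Xi\cdot w_i},$$

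which has modulus one. Since $e^{t/(2T)}\le2$ on $W_0$, formula (A1) gives

$$\|Pu_1\|^2_{L^2(W_0)}\le4\|e^{-t/(2T)}u_1\|_{L^2}^2\le4\|g\|_{L^2(B)}^2\int_0^\infty t^{d+2}e^{-t/T}dt=CT^{d+3}\|g\|^2_{L^2(B)} .$$

As $T\le CN^2$, the lemma follows. □

**Proof of Lemma 3.** Take $G$ from Lemma 2. Then $\mathcal Tg=\widehat{\chi G}$, where $\chi(x,t)=\chi_1(t)t^{-d-1}\chi_0(x/t)$ is a fixed test function. Each $\tilde h_I$ is a linear function plus a function invariant under translations by $V_I^\perp$. So $\hat G$ is supported in the union of the $V_I$ that occur in $G$.

Write $\chi=\chi'+\chi''$, where $\hat\chi'$ is supported in the ball of radius $Q/2$ and $|\chi''(X)|\le C_MQ^{-M}(1+|X|)^{-d-3}$. Then $\widehat{\chi'G}(\xi,\tau)=0$. By homogeneity, $\int|G|(1+|X|)^{-d-3}dX$ is at most a constant times the $L^2$ norm of $G$ on the unit ball. Lemma 2 completes the proof. □

**Proof of Lemma 4.** We may assume $\dim V=k$, so that $\dim V^\perp=m+1$. Choose an $m$-dimensional subspace $E\subset R^d$ with $E\times\{0\}\subset V^\perp$. Choose a unit vector $(p,q)\in V^\perp$ with $p\perp E$. On the set to be measured, the projection of $\xi$ to $E$ has length at most $\delta$, and

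$$|\phi(\xi)|\le\delta,\qquad\text{where }\phi(\xi)=p\cdot\xi-qH(\xi).$$

If $|q|$ is below a small constant, the derivative of $\phi$ in the direction $p/|p|$ is at least $\frac12$. Fubini's theorem gives the bound $C\delta^{m+1}$, which suffices.

Otherwise put $e=\min\{2,(j-m)_+\}$, so that $m+e/2=\min(\kappa,m+1)$. If $e=0$, the condition on the projection already gives $C\delta^m$. If $e>0$, choose an $e$-dimensional subspace $E'\subset E^\perp\cap(R^j\times\{0\})$. On each slice of $U$ parallel to $E'$, one of $\pm\phi$ is uniformly convex. Along a ray from its minimum point in the slice, its derivative at distance $\rho$ is at least $c\rho$. Consequently, on each such ray,

$$\int_{|\phi|\le\delta}\rho\,d\rho\le C\delta .$$

This bounds the length of the set by $C\delta^{1/2}$ when $e=1$, and its area by $C\delta$ when $e=2$. Fubini's theorem gives $C\delta^{m+e/2}$. □

**Proof of Theorem 1.** *Step 1: parabolic boxes.* Choose affine coordinates $x=(y,z)\in R^j\times R^r$, centred at $x_0$, in which $\psi=0$ is a graph $z=\gamma(y)$. Then $\psi(x)=J(x)(z-\gamma(y))$ with a smooth invertible matrix $J$. Hence

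$$f(x)=f_0(x)+S_x(z-\gamma(y)),\qquad S_x(w)=a(x)S(J(x)w).$$

Replace $\nu$ by $\pm J(0)^{\rm T}\nu$. Since $S$ is real, Definition 1 then says that $\hat S_0(\nu)\ne0$ and that $\nu\cdot\gamma''(0)$ is positive definite.

For $|y_1|\le s_0$ and $0<s\le s_0$ put

$$\Phi(Y,Z)=\big(y_1+sY,\ \gamma(y_1)+s\gamma'(y_1)Y+s^2Z\big),$$

and call $\Phi(B)$ the box at $y_1$. With $X=(Y,Z)$ we have

$$f\circ\Phi=f_0\circ\Phi+s^{2\lambda}\tilde f,\qquad \tilde f(X)=S_{\Phi(X)}(Z-\tilde\gamma(Y)),$$

$$\tilde\gamma(Y)=s^{-2}\big(\gamma(y_1+sY)-\gamma(y_1)-s\gamma'(y_1)Y\big).$$

As $(y_1,s)\to(0,0)$, we have $\tilde\gamma\to\frac12\gamma''(0)[Y,Y]$ and $\Phi\to0$ in $C^\infty$ on compact sets.

Fix $s_0$ and $\varrho_0<|\nu|/2$ so small that $\zeta\cdot\gamma''(y)\ge c\,\mathrm{Id}$ and $|\hat S_x(\zeta)|\ge c$ for $|\zeta-\nu|\le2\varrho_0$ and for $x=(y,z)$ in a ball containing all boxes. Let $U$ be the closed ball of radius $\varrho_0$ about $(0,\nu)$. All constants below are uniform in $y_1$ and $s$.

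*Step 2: the transform of the target.* The function $(\chi_0\tilde f)(Y,\tilde\gamma(Y)+w)$ has compact support. Let $b(Y,\zeta)$ be its Fourier transform in $w$. Freezing the smooth coefficients at $w=0$ leaves a remainder with $|\partial_Y^\beta\partial_w^{\beta'}(\cdot)|\le C|w|^{\lambda+1-|\beta'|}$. Split this remainder into dyadic annuli in $w$ and integrate by parts. For $|\zeta|\ge1$ this gives

$$b(Y,\zeta)=\chi_0(Y,\tilde\gamma(Y))\,\hat S_{\Phi(Y,\tilde\gamma(Y))}(\zeta)+O(|\zeta|^{-\lambda-r-1}),$$

with the same error bound for all $Y$-derivatives. Also

$$\widehat{\chi_0\tilde f}(\eta,\zeta)=\int e^{-i(\eta\cdot Y+\zeta\cdot\tilde\gamma(Y))}b(Y,\zeta)\,dY .$$

For $\xi=(\eta,\zeta)\in U$ the phase is uniformly convex on $|Y|\le1$. If $\varrho_0$ is small enough, it has exactly one critical point, at which $\chi_0(Y,\tilde\gamma(Y))=1$. Let $H(\xi)$ be the critical value. Its gradient is bounded, and $\partial_\eta^2H=-(\zeta\cdot\tilde\gamma'')^{-1}$ at the critical point. So Lemma 4 applies to $H$.

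Since $\lambda+r+j/2=\sigma+d/2$, stationary phase [14, Theorem 7.7.5] gives

$$\widehat{\chi_0\tilde f}(R\xi)=R^{-\sigma-d/2}e^{-iRH(\xi)}\big(A(\xi)+O(1/R)\big),\qquad|A(\xi)|\ge c .$$

For $j=0$ there is no integral in $Y$, and $H=0$. Put

$$K_R=\{(R\xi,\tau):\xi\in U,\ |\tau+RH(\xi)|\le\tfrac12\},\qquad |K_R|=|U|R^d .$$

On $K_R$, the factor $e^{-it(\tau+RH(\xi))}$ has real part at least $\cos1$ for $1<t<2$. Inserting the expansion into the definition of $\mathcal T$, we obtain for large $R$

$$|\mathcal T\tilde f|\ge cR^{-\sigma-d/2}\quad\text{on }K_R. \tag{A3}$$

*Step 3: counting parts.* Let $g\in H_k(N)$. We may assume $\|g\|_{L^2(\Omega)}\le2\|f\|_{L^2(\Omega)}$, since otherwise the error is at least $\|f\|_{L^2(\Omega)}$. Take the points $y_1$ from a maximal $3s$-separated subset of $|y_1|\le s_0$. The resulting boxes are disjoint, and their number is comparable to $s^{-j}$.

Call a part of $g$ *active* in a box if its apex meets the box and, in the coordinates $X$ of that box, $V_I$ contains a vector $(\eta,\zeta,\tau)$ with $|(\eta,\zeta)-(0,\nu)|\le2\varrho_0$.

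We claim that a part is active in at most $C$ boxes. Suppose that it is active at $y_1$. The function $\eta\cdot Y+\zeta\cdot Z+\tau$ vanishes on the apex, which meets $B$, so $|\tau|\le C$. Suppose that the apex also meets the box at $y_2$, and put $\Delta=|y_2-y_1|/s$. In the coordinates of the first box, every point of the second box satisfies

$$|Y|\le\Delta+1,\qquad Z=s^{-2}\big(\gamma(y_2)-\gamma(y_1)-\gamma'(y_1)(y_2-y_1)\big)+O(\Delta+1).$$

By definiteness, $\zeta\cdot Z\ge c\Delta^2-C(\Delta+1)$. The equation $\eta\cdot Y+\zeta\cdot Z+\tau=0$ therefore forces $\Delta\le C$, which proves the claim.

It follows that at least half of the boxes have at most $C_1Ns^j$ active parts. Call these boxes *good*.

*Step 4: the error.* Let $Q=N^\varepsilon$ and $\kappa_1=\min(\kappa,m+1)$, and let $C_2$ be a large constant. We use two choices of parameters.

(i) If $\kappa_1>0$, take $s=s_0$ and $R=C_2QN^{1/\kappa_1}$.

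(ii) If $j>0$, take $s=(C_2N)^{-1/j}$ and $R=C_2Q$.

Consider a good box. If a part is inactive but its apex meets the box, then $V_I$ has distance at least $\varrho_0R\ge Q$ from $K_R$. If a part is active, Lemma 4 shows that the $Q$-neighbourhood of $V_I$ meets $K_R$ in measure at most $CR^d(2Q/R)^{\kappa_1}$. In case (i) these measures sum to at most $|K_R|/2$. In case (ii) there is no active part. So Lemma 3 applies to $g\circ\Phi$ on at least half of $K_R$.

The quantities $R$, $1/s$ and $\|g\circ\Phi\|_{L^2(B)}$ are bounded by fixed powers of $N$. Hence, on that half of $K_R$, the transform $\mathcal T(g\circ\Phi)$ is $O(N^{-M})$ for every $M$. The same holds for $\mathcal T(f_0\circ\Phi)$, because $f_0\circ\Phi$ has bounded derivatives and $R\ge Q$. From (A3) and the $L^2$ boundedness of $\mathcal T$ we get, for large $N$,

$$\|(f-g)\circ\Phi\|_{L^2(B)}\ge cs^{2\lambda}R^{-\sigma}.$$

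The Jacobian of $\Phi$ is $s^{j+2r}$. Summing the squares over the good boxes gives

$$\|f-g\|_{L^2(\Omega)}\ge c(s^2/R)^\sigma .$$

This is $cQ^{-\sigma}N^{-\sigma/\kappa_1}$ in case (i) and $cQ^{-\sigma}N^{-2\sigma/j}$ in case (ii). Since $\varepsilon$ is arbitrary and $E_k(f,N)$ is nonincreasing in $N$, the theorem follows. □

**Proof of Lemma 5.** There are a cube in $\Omega$ and an edge direction $e$ of that cube such that $|\partial_e^2f|\ge c$ on it. On each line of direction $e$, a function $g\in H_k(N)$ has at most $kN$ breakpoints. Divide the segment inside the cube into $2kN$ equal intervals. On at least half of them $g$ is affine, and on each of those the squared error is at least $cN^{-5}$. Summing, and integrating over the lines, gives $cN^{-4}$. □

**Proof of Lemma 6.** Write $X=(u,v)\in R^m\times R^k$, with dual variables $(\eta,\omega)$.

*Step 1: reduction to $|\omega_k|$ of order one.* Take a smooth even dyadic partition $\sum_{l\in Z}\beta(2^{-l}\omega_k)=1$, with $\beta$ supported in $\frac12\le|\omega_k|\le2$. It splits $\varphi$ into the functions

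$$2^{-|l|}\varphi_l(u,v_1,\dots,v_{k-1},2^lv_k),\qquad \hat\varphi_l(\eta,\omega)=2^{|l|+l}\hat\varphi(\eta,\omega_1,\dots,\omega_{k-1},2^l\omega_k)\beta(\omega_k).$$

The $\varphi_l$ form a bounded subset of the Schwartz space. The terms with $|l|>Q$ contribute $O(2^{-Q})$ uniformly, and we drop them. Rescaling $v_k$ preserves $D$ and multiplies integrals by at most $2^{|l|}$, which the factor $2^{-2|l|}$ absorbs. So, at the cost of one factor $Q$, it suffices to treat $\varphi$ in a bounded subset of the Schwartz space with $\hat\varphi$ supported in $\frac12\le|\omega_k|\le2$.

*Step 2: expansion in truncated waves.* Substitute $\eta=\omega_kp$ in the Fourier inversion formula. With $v^p=v+(p\cdot u)e_k$ this gives

$$\varphi(u,v)=\int_{R^m}\int_{R^k}a(p,\omega)e^{i\omega\cdot v^p}d\omega\,dp,\qquad a(p,\omega)=(2\pi)^{-d}|\omega_k|^m\hat\varphi(\omega_kp,\omega).$$

The functions $a$ again form a bounded subset of the Schwartz space.

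We use the following consequence of Poisson summation. If a Schwartz function $\phi$ satisfies $\|\partial_i^M\phi\|_{L^1}\le C_MA\,b_i^M$ for all $i$ and $M$, then its Riemann sum with meshes $1/(Qb_i)$ differs from its integral by $O(AQ^{-M})$. Now make the following changes, each of which costs $O(Q^{-M})$ uniformly on $D$.

- Replace the $p$-integral by its Riemann sum with meshes $1/(QL_i)$. This is allowed because $|u_i|\le L_i$. Keep only $|p|\le Q$.
- Multiply each inner integral by $1_{[-Q,Q]^k}(v^p)$. This is allowed because the inner integral is $O((1+|p|)^{-M}(1+|v^p|)^{-M})$.
- On that cube, replace the inner integral by its Riemann sum with mesh $Q^{-2}$. Keep only $|\omega|\le Q$.

Taking real parts, we are left with at most $CQ^{3d}L$ terms of the form

$$a'\cos(\omega\cdot v^p+\theta)\,1_{[-Q,Q]^k}(v^p),\qquad|a'|\le C/L. \tag{A4}$$

The support of each term meets $D$ in volume at most $CLQ^k$.

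*Step 3: unbiased interpolation.* Interpolate $\cos t$ linearly on a grid of spacing $1/n$ with a uniformly random shift. The expectation of the interpolant is $(2n\sin\frac1{2n})^2\cos t$. After division by this constant factor, we have a random PWL function with mean $\cos t$ and uniform error $O(n^{-2})$.

Substitute an independent copy for the cosine in each term (A4), and let $g$ be the sum. Property 2 holds by Step 2. Variances add, so

$$\mathbb E\int_D|g-\mathbb Eg|^2\le C\,Q^{3d}L\cdot L^{-2}\cdot n^{-4}\cdot LQ^k .$$

This is property 3.

*Step 4: realization by hinges.* On the cube, the phase in (A4) ranges over an interval of length $O(Q^2)$. So each random term is a linear combination of $O(Q^2n)$ functions $\ell_+1_{[-Q,Q]^k}$, where $\ell$ is affine in $v^p\in R^k$. Describe the cube by affine inequalities $q_1,\dots,q_{2k}\ge0$. By dominated convergence, $\ell_+1_{[-Q,Q]^k}$ is the limit in $L^2_{\rm loc}$, as $\Theta\to\infty$, of

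$$\min(\ell,\Theta q_1,\dots,\Theta q_{2k})-\min(0,\ell,\Theta q_1,\dots,\Theta q_{2k}).$$

By repeated use of Lemma 1 in $R^k$, each of these minima is a sum of at most $2^{2k+2}$ $k$-hinges in $v^p$. Since $v^p$ is linear in $X$, property 1 follows. □

**Proof of Lemma 7.** After a cutoff, the smooth summand of $f$ is one term with $R=1$. Consider a summand $a\cdot(F\circ\psi)=(\chi F)\circ\psi$, where $\chi=a\circ\psi^{-1}$.

*Step 1: decomposition of $\chi F$.* We claim that $\chi F$ is a sum, over dyadic levels $R\ge1$, of at most $Cl_R$ *bumps*

$$R^{-\lambda}\varphi(R_1u_1',\dots,R_du_d'),\qquad1\le R_i\le R,\qquad R_i=R\text{ for }i>j .$$

Here $\varphi$ lies in a bounded subset of $C_c^\infty$, and $u'$ is an affine coordinate system whose linear part belongs to a finite set. Each bump is supported in $\operatorname{supp}\chi$.

For a profile of kind (a), use a dyadic partition of unity in $(u_{j+1},\dots,u_d)$ and the homogeneity of $S$. This gives one bump per level, with $R_i=1$ for $i\le j$.

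For kind (b), use induction on the dimension, the zero-dimensional case being trivial. After a partition of unity and a translation, $F$ agrees on $\operatorname{supp}\chi$ with an affine function plus a homogeneous function $F_0$ of the same kind. Its degree is $\lambda\in\{0,1\}$. With an annular cutoff $\theta$, the function $\chi F$ is then a smooth function plus

$$\sum_{\rho=1,2,4,\dots}\rho^{-\lambda}\chi(u)(\theta F_0)(\rho u).$$

Near a point $u\ne0$, the function $F_0$ is an affine function plus a function of the same kind that is constant in the direction of $u$. A finite partition of unity and the induction hypothesis therefore decompose $\theta F_0$ into bumps, with $O((1+\log R')^{d-1})$ at level $R'$. The additional coordinate receives the scale $1$ and is listed first. Each such bump yields a bump of level $\rho R'$ for $\chi F$. This proves the claim.

A bump of level $R$ has $L^2$ norm at most $CR^{-\lambda-r/2}=CR^{-\sigma}$. Let $f_R$ be the sum of all bumps of level $R$, each composed with its $\psi$. The norm bound and the convergence follow.

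*Step 2: straightening.* Put $\delta_i=\min(1/R_i,R^{-1/2})$. A smooth partition of unity cuts each bump into at most $C\prod_i(R_i\delta_i)^{-1}$ pieces, adapted to boxes with sides $\delta_i$.

For one piece, choose a point $x^0$ whose image under $\psi$ lies in its support. Let $\Psi=u'\circ\psi$, and put

$$X_i=\delta_i^{-1}\,d\Psi_i(x^0)(x-x^0).$$

We have $R^{-1}\le\delta_i\le R^{-1/2}$, so $\delta_{i'}\delta_{i''}\le\delta_i$ for all indices. By Taylor's formula, the map $X\mapsto\big((\Psi_i(x)-\Psi_i(x^0))/\delta_i\big)_i$ and its inverse have bounded derivatives of every order on the relevant bounded sets. Thus the piece, composed with $\psi$, equals $R^{-\lambda}\varphi(X)$ with $\varphi$ in a bounded subset of $C_c^\infty$. The bounds on $X_i$ and $dx$ are immediate.

For the pieces of one bump, the first sum in (2) is at most $C\prod_iR_i^{-1}\le CR^{-r}$. The second is at most

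$$C\prod_{i\le m}\frac1{R_i\delta_i^2}\ \prod_{i>m}\frac1{R_i\delta_i}.$$

Each factor of the first product equals $\max(R_i,R/R_i)\le R$. A factor of the second product is at most $R^{1/2}$ if $i\le j$, and equals $1$ if $i>j$. The total is at most $CR^\kappa$. □

**Proof of Theorem 2.** Let $Q=\lceil N^\varepsilon\rceil$ with $N\ge2$, and let $R_*=N^{\alpha/\sigma}$. Then $R_*^\kappa\le N$. Discarding the levels $R>R_*$ in Lemma 7 costs at most $CN^{-\alpha}(\log N)^d$.

Apply Lemma 6 independently to every term of every remaining level, with $L_i=C/\delta_i$ and $n=\lceil N/R^\kappa\rceil$. Let $g$ be the resulting random sum. By (2), each realization is a limit in $L^2(\Omega)$ of sums of at most $CQ^{C_0}N(\log N)^{d+1}$ hinges.

The number of terms and their amplitudes are bounded by fixed powers of $N$. So $\mathbb Eg$ differs from $\sum_{R\le R_*}f_R$ by $O(N^{-M})$ on $\Omega$. By independence and (2),

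$$\mathbb E\|g-\mathbb Eg\|^2_{L^2(\Omega)}\le CQ^{C_0}\sum_{R\le R_*}l_R\,R^{-2\sigma}\Big(\frac{R^\kappa}{N}\Big)^4\le CQ^{C_0}(\log N)^{d+1}N^{-2\alpha}.$$

For the last inequality, the factor $R^{4\kappa-2\sigma}$ is largest at $R=1$ if $\sigma\ge2\kappa$, and is bounded by its value at $R_*=N^{1/\kappa}$ otherwise.

Some realization is at least as good as the average. Since $\varepsilon$ is arbitrary and $E_k(f,N)$ is nonincreasing in $N$, the theorem follows. □

**Proof of Theorem 3.** Theorem 2 gives the upper bound. If $k\le d-j+2$, then $j/2\le\kappa\le m+1$. If $k=d$, then $\kappa=j/2$. In both cases $\mu=\kappa$. So Theorem 1 gives the matching lower bound when $\sigma\le2\kappa$.

Let $\sigma>2\kappa$. By Lemma 5 it suffices to find a ball on which $f$ is smooth and not affine. Suppose there is none. Then near the curved singular point, $f$ is locally affine off the set $\Gamma=\{\psi=0\}$.

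If $r\ge2$, the complement of $\Gamma$ in a suitable neighbourhood is connected. So $f$ is affine almost everywhere in that neighbourhood.

If $r=1$, then $\kappa\ge\frac12$, hence $\lambda>0$ and $f$ is continuous. The affine functions on the two sides agree on $\Gamma$. By definiteness $\Gamma$ lies in no hyperplane, so they coincide.

In either case $f$ is a single affine function near the point. This contradicts Theorem 1, applied on that neighbourhood with $k=1$. □
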